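# Closed-Form Convex Hulls of Two-Term Disjunctions on Polyhedral Sections of the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a set defined by one second-order cone constraint and finitely many linear constraints, together with a disjunction whose two terms are arbitrary polyhedra. Assuming only that both terms are feasible, we describe the closed convex hull in the original variables. The description consists of the cone constraint, finitely many linear constraints, and three inequalities, each convex on the set defined by the preceding constraints. These three are given by finitely many (possibly exponentially many) closed-form pieces. This extends a theorem of Yıldız and Cornuéjols, which allows one inequality per term and no inequality side constraints, and which needs additional conditions on hyperboloids. It follows that the hull is always a Boolean combination of polynomial inequalities of degree at most four, and this bound is tight. With three terms, or with two cone constraints, the degree is unbounded and the boundary need not be expressible by radicals.

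**Keywords:** Mixed-integer conic programming, second-order cone, disjunctive cuts, convex hull, algebraic degree

## 1 Introduction

This paper concerns valid inequalities for mixed-integer sets with one conic quadratic constraint,

$$S:=\{x\in C:\ x_j\in\mathbb Z\ \ \forall j\in J\},\qquad C:=\{x\in P:\ Mx+v_0\in\mathbb L^n\}.$$

Here $P$ is a polyhedron, $M$ is any real matrix with $n\ge2$ rows, and $\mathbb L^n:=\{v\in\mathbb R^n:\|(v_1;\ldots;v_{n-1})\|\le v_n\}$ is the second-order cone. We call $C$ a *polyhedral section* of the cone. Suppose two polyhedra $P_1$ and $P_2$ cover $S$, and let $C_i:=C\cap P_i$. The strongest closed convex relaxation of $S$ implied by this disjunction is $\overline{\operatorname{conv}}(C_1\cup C_2)$. Our aim is to describe this set explicitly, without auxiliary variables.

Disjunctive programming originates with Balas [3]. Ceria and Soares [6] gave extended formulations for unions of convex sets, and Lodi et al. [12] studied the separation of linear disjunctive cuts by conic programming. Closed-form descriptions in the original variables are known in more special situations. Split disjunctions were treated by Dadush et al. [7] on ellipsoids, by Andersen and Jensen [1] on the second-order cone, and by Modaresi et al. [13] on its cross-sections. Belotti et al. [4] treated disjoint terms under a boundedness assumption. Kılınç-Karzan and Yıldız [10] derived a one-parameter family of convex inequalities for a disjunction between two half-spaces on $\mathbb L^n$. They identified cases in which one member suffices and outlined how to obtain closed-form descriptions in other cases. Their family was extended to regular cones in [17].

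Our point of departure is the main theorem of Yıldız and Cornuéjols [16, Theorem 3]. There $C=\{x\in\mathbb L^n:a^\top x=1\}$, each term is a single inequality, both terms meet the interior of the cone, and neither contains the other. Put $\mathcal N(w):=w_1^2+\dots+w_{n-1}^2-w_n^2$, and write the terms as $c_i^\top x\ge0$ with $\mathcal N(c_i)=1$. The theorem says that

$$-(c_1+c_2)^\top x\le\sqrt{\big((c_1-c_2)^\top x\big)^2-\mathcal N(c_1-c_2)\,\mathcal N(x)}\tag{1}$$

completes the description of the hull when $C$ is an ellipsoid or a paraboloid. It does so for hyperboloids under further conditions, which cannot be dropped. Burer and Kılınç-Karzan [5] and Modaresi and Vielma [14] obtained related results in which a quadratic inequality replaces the disjunction. These closed-form results do not cover general inequality side constraints, such as variable bounds or earlier cuts, or general terms with several inequalities.

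We remove these restrictions. Theorem 1 describes $\overline{\operatorname{conv}}(C_1\cup C_2)$ in closed form for every $M$, $P$, $P_1$ and $P_2$ such that $C_1$ and $C_2$ are nonempty. No assumption of strict feasibility, boundedness or disjointness is needed. The description is piecewise, and its pieces are indexed by sets of at most $n$ linear constraints, which are suitably aggregated when $M$ is not invertible. Inequality (1) corresponds to one such set. An infinite description follows from duality, in the spirit of [10, 17]. Our contribution is to eliminate its multipliers exactly, including in all degenerate cases.

As a consequence, polynomials of degree at most four describe the hull, whatever the dimension and the number of constraints. This depends on the two terms sharing one cone: the convex hull of two general circles in $\mathbb R^3$ already has a boundary surface of degree eight [15]. Theorem 2 shows that both remaining restrictions are needed. For a three-term disjunction on a ball, and for a split disjunction on a set with two cone constraints, the degree is unbounded and formulas in radicals need not exist.

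Section 2 puts the problem in homogeneous form, and Section 3 solves the homogeneous problem. Section 4 contains the main result and two examples. Section 5 treats three terms and two cones.

For $v\in\mathbb R^n$ we write $\tilde v:=(v_1;\ldots;v_{n-1})$. For a positive semidefinite matrix $G$ we write $\|u\|_G:=\sqrt{u^\top Gu}$. The all-ones vector is $\mathbf 1$, and $\operatorname{adj}$ denotes the adjugate, which is $1$ for a $1\times1$ matrix. Index sets $I$ are nonempty. A subscript $I$ selects entries of a vector, rows of the matrix $B$ below, or a principal submatrix of a symmetric matrix. Vectors in $\mathbb R^I$ are padded with zeros when necessary.

## 2 Reduction to a Homogeneous Disjunction

The constraints of $P$ can be moved into both terms, and an equation can be written as two inequalities. We multiply all constant terms by a new variable that is fixed to one. The two sets then take the form

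$$C_i=\{x\in Q_i:\ a^\top x=1\},\qquad Q_i:=\{x\in\mathbb R^p:\ Mx\in\mathbb L^n,\ A_ix\ge0\},\qquad i\in\{1,2\}.\tag{2}$$

For a cross-section $\{x\in\mathbb L^n:a^\top x=1\}$ no new variable is needed: we multiply the constants by $a^\top x$ and let $M$ be the identity.

**Assumption 1.** *$C_1$ and $C_2$ are nonempty, and $a^\top x\ge0$ on $Q_1\cup Q_2$.*

This entails no loss of generality. If one set is empty, the hull is the other set. The second condition can be enforced by appending the row $a^\top$ to $A_1$ and $A_2$.

The hull will turn out to be a cross-section of $Q_1+Q_2$. To study this sum, consider the polyhedral cone

$$\Lambda:=\{(c_1,c_2,w):\ c_1=A_1^\top u_1,\ c_2=A_2^\top u_2,\ u_1,u_2\ge0,\ c_1-c_2=M^\top w\}.$$

Each element gives an aggregated disjunction $c_1^\top x\ge0\vee c_2^\top x\ge0$. Fix triples $(c_1^j,c_2^j,w^j)$, $j=1,\ldots,m$, whose nonnegative combinations form $\Lambda$.

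**Remark 1.** When $M$ is the identity, we can take one triple $(c,0,c)$ for each row $c^\top$ of $A_1$ and one triple $(0,c,-c)$ for each row $c^\top$ of $A_2$. In general, finding the triples is a purely polyhedral computation, although there may be many of them.

Let $B$ be the matrix with rows $(w^j)^\top$, and let $\Gamma:=B\operatorname{Diag}(1,\ldots,1,-1)B^\top$. Thus $\lambda^\top\Gamma\lambda=\mathcal N(B^\top\lambda)$. With each $x\in\mathbb R^p$ we associate

$$\begin{gathered}
v:=Mx,\qquad q:=v_n^2-\|\tilde v\|^2,\qquad \xi_j:=-(c_2^j)^\top x,\qquad \eta_j:=-(c_1^j)^\top x,\\
s:=\xi+\eta,\qquad b:=\xi-\eta=Bv,\qquad H:=bb^\top+q\Gamma.
\end{gathered}\tag{3}$$

The vectors in (3) are linear in $x$, while $q$ and $H$ are quadratic. For $v\in\mathbb L^n$, the set $\mathcal D(v):=\mathbb L^n\cap(v-\mathbb L^n)$ is nonempty, compact and convex.

**Lemma 1.** *We have $x\in Q_1+Q_2$ if and only if $v\in\mathbb L^n$ and $By\ge\xi$ for some $y\in\mathcal D(v)$.*

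*Proof.* By definition, $x\in Q_1+Q_2$ if and only if there is a $y$ with $y\in\mathbb L^n$ and $v-y\in\mathbb L^n$ such that

$$A_1x'\ge0,\qquad A_2(x-x')\ge0,\qquad Mx'=y$$

has a solution $x'$. By Farkas' lemma, this system is solvable exactly when $w^\top y+c_2^\top x\ge0$ for all $(c_1,c_2,w)\in\Lambda$. This is the condition $By\ge\xi$. $\square$

## 3 Homogeneous Two-Term Disjunctions with Polyhedral Terms

### 3.1 An Infinite Family of Convex Inequalities

**Lemma 2.** *Let $v\in\mathbb L^n$. For every $w\in\mathbb R^n$,*

$$h_v(w):=\max_{y\in\mathcal D(v)}w^\top y=\tfrac12\Big(w^\top v+\sqrt{(w^\top v)^2+q\max\{\mathcal N(w),0\}}\Big).$$

*The quadratic form $w\mapsto(w^\top v)^2+q\mathcal N(w)$ is positive semidefinite of rank at most $n-1$, and hence so is $H$.*

*Proof.* If $v$ is on the boundary of $\mathbb L^n$, then $q=0$ and $\mathcal D(v)$ is the segment from $0$ to $v$. Both claims follow.

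Let $e_n:=(0;\ldots;0;1)$. The set $\mathcal D(e_n)$ is the convex hull of $0$, $e_n$ and $\{y:y_n=\frac12,\ \|\tilde y\|\le\frac12\}$. Therefore $h_{e_n}(w)=\frac12(w_n+\max\{|w_n|,\|\tilde w\|\})$, and the quadratic form is $\|\tilde w\|^2$. This proves the claims for $v=e_n$.

Any interior point can be written as $v=\sqrt q\,Te_n$, where $T$ is a Lorentz transformation preserving $\mathbb L^n$. Since $\mathcal D(v)=\sqrt q\,T\mathcal D(e_n)$ and $\mathcal N(T^\top w)=\mathcal N(w)$, the claims hold for $v$. $\square$

For $x$ with $v\in\mathbb L^n$ and for $\lambda\in\mathbb R^m$, define

$$f(\lambda):=2\big(\xi^\top\lambda-h_v(B^\top\lambda)\big)=s^\top\lambda-\max\{|b^\top\lambda|,\ \|\lambda\|_H\}.\tag{4}$$

By self-duality of $\mathbb L^n$,

$$f(\lambda)=\begin{cases}2\xi^\top\lambda&\text{if }B^\top\lambda\in-\mathbb L^n,\\ 2\eta^\top\lambda&\text{if }B^\top\lambda\in\mathbb L^n,\\ s^\top\lambda-\|\lambda\|_H&\text{if }\lambda^\top\Gamma\lambda\ge0.\end{cases}\tag{5}$$

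In the last case, $f(\lambda)\le0$ is an inequality of the type found in [10], written for an aggregated disjunction.

**Proposition 1.** *We have $x\in Q_1+Q_2$ if and only if $v\in\mathbb L^n$ and $f(\lambda)\le0$ for all $\lambda\ge0$. For fixed $\lambda$, $f(\lambda)$ is a continuous convex function of $x$ on $\{x:Mx\in\mathbb L^n\}$. In particular, $Q_1+Q_2$ is closed.*

*Proof.* The compact convex set $B\mathcal D(v)$ misses $\xi+\mathbb R^m_+$ if and only if the two sets can be strictly separated. This means that $h_v(B^\top\lambda)<\xi^\top\lambda$ for some $\lambda\ge0$, so the first claim follows from Lemma 1. The set $\{(v,y):y\in\mathcal D(v)\}$ is convex, so $h_v(w)$ is concave in $v$. Continuity is clear from (4). $\square$

The rest of this section eliminates $\lambda$. Multipliers with $B^\top\lambda=0$ yield the finitely many linear inequalities

$$\xi^\top\kappa\le0\quad\text{for each extreme ray }\kappa\text{ of }\{\kappa\ge0:\ B^\top\kappa=0\}.\tag{6}$$

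Let $K_0$ be the set of points $x$ that satisfy $Mx\in\mathbb L^n$ and (6).

For the other multipliers we use one elementary computation twice. Given a positive definite matrix $G$ and a vector $\beta\ne0$, put

$$\delta:=\frac1{\beta^\top G^{-1}\beta},\qquad o:=\delta G^{-1}\beta,\qquad R:=G^{-1}-\frac{oo^\top}{\delta}.\tag{7}$$

**Lemma 3.** *We have $\beta^\top o=1$, $R\beta=0$, $R\succeq0$, and $\|Ru\|_G=\|u\|_R$ for all $u$. If $\beta^\top\nu=0$, then*

$$\|\pm o+\nu\|_G^2=\delta+\|\nu\|_G^2\qquad\text{and}\qquad u^\top\nu\le\|u\|_R\|\nu\|_G.$$

*When $Ru\ne0$, equality holds in the last inequality exactly when $\nu$ is a nonnegative multiple of $Ru$.*

*Proof.* Direct multiplication gives $\beta^\top o=1$, $Go=\delta\beta$, $R\beta=0$, $RGR=R$ and $RG\nu=\nu$. These imply the identities. For the inequality, apply Cauchy–Schwarz to $u^\top\nu=(Ru)^\top G\nu$. $\square$

### 3.2 Multipliers with $\lambda^\top\Gamma\lambda\le0$

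Let $I\subseteq\{1,\ldots,m\}$ index linearly independent rows of $B$, so that $|I|\le n$. Let $G:=B_IB_I^\top$, and let $\beta$ be the last column of $B_I$. We call $I$ *conic* if $\beta\ne0$ and the number $\delta$ in (7) is at most $2$. For conic $I$, the quantities $\delta$, $o$ and $R$ do not depend on $x$, and we define

$$\begin{aligned}
\varphi_I^1&:=-o^\top\xi_I+\sqrt{2-\delta}\,\|\xi_I\|_R,&\qquad \lambda_I^1&:=-o+\sqrt{2-\delta}\,\frac{R\xi_I}{\|\xi_I\|_R},\\
\varphi_I^2&:=o^\top\eta_I+\sqrt{2-\delta}\,\|\eta_I\|_R,&\qquad \lambda_I^2&:=o+\sqrt{2-\delta}\,\frac{R\eta_I}{\|\eta_I\|_R}.
\end{aligned}\tag{8}$$

A fraction with denominator zero is read as zero. For $k\in\{1,2\}$, we say that $I$ is *$k$-admissible* at $x$ if it is conic and $\lambda_I^k\ge0$. Let

$$\Psi_k(x):=\max\big(\{0\}\cup\{\varphi_I^k:\ I\text{ is }k\text{-admissible at }x\}\big).\tag{9}$$

**Proposition 2.** *The functions $\Psi_1$ and $\Psi_2$ are convex on $K_0$. A point $x\in K_0$ satisfies $\Psi_1(x)\le0$ and $\Psi_2(x)\le0$ if and only if $f(\lambda)\le0$ for all $\lambda\ge0$ with $\lambda^\top\Gamma\lambda\le0$.*

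*Proof.* Let $\Delta_1:=\{\lambda\ge0:B^\top\lambda\in-\mathbb L^n,\ (B^\top\lambda)_n=-1\}$. We claim that, for $x\in K_0$,

$$\Psi_1(x)=\sup\big(\{0\}\cup\{\xi^\top\lambda:\lambda\in\Delta_1\}\big).\tag{10}$$

If $I$ indexes independent rows, the set

$$E_I:=\{\lambda\in\mathbb R^I:B_I^\top\lambda\in-\mathbb L^n,\ \beta^\top\lambda=-1\}=\{\lambda\in\mathbb R^I:\|\lambda\|_G^2\le2,\ \beta^\top\lambda=-1\}$$

is compact and convex. By Lemma 3, it is nonempty exactly when $I$ is conic. In that case $\lambda_I^1$ maximizes $\xi^\top\lambda$ over $E_I$, with value $\varphi_I^1$. If $I$ is 1-admissible, then $\lambda_I^1\in\Delta_1$. This proves "$\le$" in (10).

For the converse we may assume $\Delta_1\ne\emptyset$. Given $\lambda\in\Delta_1$, the linear program

$$\max\{\xi^\top\lambda':\ \lambda'\ge0,\ B^\top\lambda'=B^\top\lambda\}$$

is bounded by (6). It therefore has an optimal solution whose support indexes independent rows of $B$. Hence the supremum over $\Delta_1$ is attained in one of the finitely many compact sets $E_I\cap\mathbb R^I_+$.

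Among such maximizers choose $\lambda^*$ with minimal support, and call this support $I$. All entries of $\lambda^*_I$ are positive, so $\lambda^*$ is a local, and hence global, maximizer over $E_I$. If $\lambda_I^1$ had a negative entry, the segment from $\lambda^*$ to $\lambda_I^1$ would contain a nonnegative maximizer with smaller support. Thus $I$ is 1-admissible and $\varphi_I^1=\xi^\top\lambda^*$. This proves (10).

The same argument gives (10) for $\Psi_2$, with $\eta$ in place of $\xi$ and with $\Delta_2:=\{\lambda\ge0:B^\top\lambda\in\mathbb L^n,\ (B^\top\lambda)_n=1\}$ in place of $\Delta_1$. On $K_0$, both functions are therefore suprema of linear functions of $x$.

Finally, if $\lambda\ge0$ and $\lambda^\top\Gamma\lambda\le0$, then either $B^\top\lambda=0$ or a positive multiple of $\lambda$ lies in $\Delta_1\cup\Delta_2$. The last claim follows from (5) and (6). $\square$

Define the convex set $K_1:=\{x\in K_0:\Psi_1(x)\le0,\ \Psi_2(x)\le0\}$. It contains $Q_1+Q_2$, and every $x\in K_1$ has the property

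$$\lambda\ge0,\quad f(\lambda)>0\quad\Longrightarrow\quad\lambda^\top\Gamma\lambda>0.\tag{11}$$

### 3.3 The Remaining Multipliers

Let $x\in K_0$. We now apply (7) with $G:=H_I+\mathbf1\mathbf1^\top$ and $\beta:=\mathbf1$. Suppose that $G$ is positive definite and $\|s_I\|_R<1$. By Lemma 2, we then have $|I|\le n$ and $\delta=\|o\|_H^2+1\ge1$. Define

$$\varphi_I^3:=o^\top s_I-\sqrt{(\delta-1)\big(1-\|s_I\|_R^2\big)},\qquad
\lambda_I^3:=o+\sqrt{\frac{\delta-1}{1-\|s_I\|_R^2}}\;Rs_I.\tag{12}$$

We say that $I$ is *3-admissible* at $x$ if the two conditions above hold, $\lambda_I^3\ge0$, and $(\lambda_I^3)^\top\Gamma_I\lambda_I^3\ge0$. Define $\Psi_3$ by (9) with $k=3$.

**Proposition 3.** *For $x\in K_1$,*

$$\Psi_3(x)=\max\big(\{0\}\cup\{f(\lambda):\ \lambda\ge0,\ \mathbf1^\top\lambda=1\}\big).\tag{13}$$

*Consequently, $\Psi_3$ is convex on $K_1$, and $Q_1+Q_2=\{x\in K_1:\Psi_3(x)\le0\}$.*

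*Proof.* The function $g(\lambda):=s^\top\lambda-\|\lambda\|_H$ is concave, and it equals $f$ wherever $\lambda^\top\Gamma\lambda\ge0$. Let $\Pi_I:=\{\lambda\in\mathbb R^I:\mathbf1^\top\lambda=1\}$.

Suppose that $G\succ0$ and $\varepsilon:=\|s_I\|_R<1$. Write a point of $\Pi_I$ as $o+\nu$, and let $t:=\|\nu\|_G$. By Lemma 3,

$$g(o+\nu)=o^\top s_I+s_I^\top\nu-\sqrt{\delta-1+t^2}\ \le\ o^\top s_I+\varepsilon t-\sqrt{\delta-1+t^2}.$$

The right-hand side has the unique maximizer $t=\varepsilon\sqrt{(\delta-1)/(1-\varepsilon^2)}$ on $t\ge0$. With the equality case of Lemma 3, this shows that $\lambda_I^3$ is the unique maximizer of $g$ on $\Pi_I$, with value $\varphi_I^3$. If $I$ is 3-admissible, then $\varphi_I^3=f(\lambda_I^3)$. This proves "$\le$" in (13).

For the converse, suppose that the maximum of $f$ over the simplex is positive. Choose a maximizer $\lambda^*$ with minimal support $I$. By (11), $(\lambda^*)^\top\Gamma\lambda^*>0$. We claim that

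$$\text{no nonzero }\nu\in\mathbb R^I\text{ satisfies }\mathbf1^\top\nu=0\text{ and }s^\top\nu\ge\|\nu\|_H.\tag{14}$$

Given such a $\nu$, we would have $g(\lambda^*+\theta\nu)\ge g(\lambda^*)>0$ for all $\theta\ge0$. Since $\nu$ has a negative entry, this ray leaves the simplex at a point $\lambda'$ with smaller support. The form $\lambda^\top\Gamma\lambda$ cannot vanish on the segment from $\lambda^*$ to $\lambda'$, because at such a point $f=g>0$, contrary to (11). Hence the form stays positive, and $f(\lambda')=g(\lambda')\ge f(\lambda^*)$. This contradicts the choice of $\lambda^*$ and proves (14).

A vector $\nu$ in the kernel of $G$ satisfies $H_I\nu=0$ and $\mathbf1^\top\nu=0$. Applying (14) to $\pm\nu$ gives $G\succ0$. The vector $\nu=Rs_I$ satisfies $\mathbf1^\top\nu=0$, $s^\top\nu=\|s_I\|_R^2$ and $\|\nu\|_H=\|s_I\|_R$. Hence (14) also gives $\|s_I\|_R<1$.

Near $\lambda^*$ we have $f=g$, and all entries of $\lambda_I^*$ are positive. Thus $\lambda^*$ is a local, and hence global, maximizer of $g$ on $\Pi_I$. It follows that $\lambda^*=\lambda_I^3$, that $I$ is 3-admissible, and that $\varphi_I^3=f(\lambda^*)$. This proves (13). The other claims follow from Proposition 1 and the positive homogeneity of $f$. $\square$

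The condition $\Psi_3(x)\le0$ also has a polynomial form.

**Proposition 4.** *A point $x\in K_1$ belongs to $Q_1+Q_2$ if and only if the following implication holds for every $I$ with $|I|\le n$, where $\mu:=\operatorname{adj}(H_I)s_I$:*

$$\mu\ge0,\quad\xi_I^\top\mu>0,\quad\eta_I^\top\mu>0\quad\Longrightarrow\quad\det\big(q\Gamma_I-2\xi_I\eta_I^\top-2\eta_I\xi_I^\top\big)\ge0.\tag{15}$$

*Proof.* The matrix in (15) is $H_I-s_Is_I^\top$. With $\sigma:=s^\top\mu$, we have

$$\det(H_I-s_Is_I^\top)=\det H_I-\sigma\qquad\text{and}\qquad\|\mu\|_H^2=\sigma\det H_I.$$

The two strict inequalities in the premise say that $\sigma>|b^\top\mu|$. Therefore (15) fails exactly when $\mu\ge0$ and $f(\mu)>0$. By Proposition 1, all the implications hold on $Q_1+Q_2$.

Now let $x\in K_1\setminus(Q_1+Q_2)$. Choose $\lambda^*\ge0$ with $f(\lambda^*)>0$ and with minimal support $I$, scaled so that $s^\top\lambda^*=1$. Consider the convex sets

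$$U:=\{\lambda\in\mathbb R^I:s^\top\lambda=1,\ \|\lambda\|_H<1\},\qquad W:=\{\lambda\in U:|b^\top\lambda|<1\}.$$

By (4), $f>0$ on $W$, and $\lambda^*\in W$. Every point of $W$ has positive entries. Otherwise the segment joining it to $\lambda^*$ would contain a nonnegative point of $W$ with smaller support. By (11), it follows that $|b^\top\lambda|\le\|\lambda\|_H$ on $W$. This shows that $W$ is closed in $U$. It is also open in $U$, so $W=U$.

Thus $U$ lies in the positive orthant and contains no line. Hence no nonzero $\nu\in\mathbb R^I$ satisfies $H_I\nu=0$ and $s^\top\nu=0$. In particular, the kernel of $H_I$ has dimension at most one, and $|I|\le n$ by Lemma 2.

We claim that $\sigma>0$ and that $\mu/\sigma$ minimizes $\|\lambda\|_H$ over $\{\lambda\in\mathbb R^I:s^\top\lambda=1\}$. If $H_I\succ0$, this follows from Lemma 3. Otherwise $\operatorname{adj}(H_I)=\kappa\kappa^\top$ for a vector $\kappa$ spanning the kernel, and $s^\top\kappa\ne0$. Then $\sigma=(s^\top\kappa)^2>0$ and $\|\mu\|_H=0$.

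Consequently $\mu/\sigma\in U=W$. So $\mu\ge0$ and $f(\mu)>0$, and (15) fails for $I$. $\square$

## 4 Two-Term Disjunctions on Polyhedral Sections of the Second-Order Cone

### 4.1 The Main Result

**Theorem 1.** *Consider the sets $C_1$ and $C_2$ in (2), and suppose that Assumption 1 holds. With $\Psi_1,\Psi_2,\Psi_3$ given by (8), (9) and (12),*

$$\overline{\operatorname{conv}}(C_1\cup C_2)=\big\{x:\ a^\top x=1,\ Mx\in\mathbb L^n,\ x\text{ satisfies (6)},\ \Psi_k(x)\le0\text{ for }k=1,2,3\big\}.\tag{16}$$

*The functions $\Psi_1$ and $\Psi_2$ are convex on $K_0$, and $\Psi_3$ is convex on $K_1$. They involve only index sets with at most $n$ elements. Moreover, $\Psi_3(x)\le0$ may be replaced in (16) by the implications (15) for all $I$ with $|I|\le n$.*

*Proof.* By Propositions 2–4, it suffices to show that the hull equals $Z:=\{x\in Q_1+Q_2:a^\top x=1\}$. The set $Z$ is convex, contains $C_1\cup C_2$, and is closed by Proposition 1. So it contains the hull.

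Conversely, let $x=x^1+x^2\in Z$ with $x^i\in Q_i$. The numbers $a^\top x^1$ and $a^\top x^2$ are nonnegative and sum to one. If both are positive, then $x$ is a convex combination of the points $x^i/(a^\top x^i)\in C_i$. Otherwise, say $a^\top x^2=0$. Then $x^1\in C_1$. Choose $\bar x\in C_2$. For $0<\theta<1$ we have $\bar x+x^2/\theta\in C_2$, and

$$(1-\theta)x^1+\theta(\bar x+x^2/\theta)\to x\qquad\text{as }\theta\downarrow0.\qquad\square$$

**Remark 2.** Inequality (1) is one of the implications (15). In the setting of [16], $M$ is the identity and $A_i$ has the rows $c_i^\top$ and $a^\top$. Let $I$ consist of the two triples of Remark 1 that come from $c_1$ and $c_2$. Put

$$t_i:=-c_i^\top x,\qquad z:=\big(1-\tfrac12\mathcal N(c_1-c_2)\big)q+2t_1t_2.$$

Then $\eta_I=(t_1;0)$, $\xi_I=(0;t_2)$ and $\mu=(qt_1+zt_2;\ zt_1+qt_2)$, and the determinant in (15) is $q^2-z^2$. The premise forces $t_1,t_2>0$ and $(q+z)(t_1+t_2)>0$. Hence (15) fails exactly when $t_1,t_2>0$ and $z>q$. The latter inequality reads $4t_1t_2>\mathcal N(c_1-c_2)q$. Since $\mathcal N(c_1-c_2)>0$ in that setting, this is exactly when (1) is violated. Thus [16, Theorem 3] identifies cases in which all the other cuts of Theorem 1 are redundant.

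**Remark 3.** Since $M$ may have zero columns, we can add a variable that equals $0$ on $C_1$ and $1$ on $C_2$. Theorem 1 then describes the hull in the space of the original variables and the indicator of the disjunction.

We say that a set has *degree at most $k$* if it is a Boolean combination of finitely many polynomial inequalities of degree at most $k$. This property is inherited by affine slices.

**Corollary 1.** *Under Assumption 1, the set $\overline{\operatorname{conv}}(C_1\cup C_2)$ has degree at most four.*

*Proof.* The cone constraint and (6) have degree at most two. Each of the conditions $\varphi_I^k\le0$ and $\lambda_I^k\ge0$, for $k\in\{1,2\}$, compares linear functions of $x$ with constant multiples of a Euclidean seminorm of $x$. The case in which the seminorm vanishes is treated separately. After distinguishing signs and squaring, these conditions have degree at most two.

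The polynomials in (15) have degree at most four when $|I|\le2$. Let $|I|\ge3$. The matrix $H_I$ differs from $q\Gamma_I$ by a matrix of rank at most one. Expanding its minors shows that each entry of $\mu$ is $q^{|I|-2}$ times a polynomial of degree at most three. The matrix in (15) differs from $q\Gamma_I$ by a matrix of rank at most two. So its determinant is $q^{|I|-2}$ times a polynomial of degree at most four. If $q=0$, the premise of (15) fails. If $q>0$, the factor $q^{|I|-2}$ can be cancelled throughout. $\square$

In particular, the point at which a line leaves the hull is found by solving an equation of degree at most four.

The description (16) can be long, but separation does not require listing the index sets or the generators of $\Lambda$.

**Corollary 2.** *Suppose that Assumption 1 holds and the data in (2) are rational. Let $x$ be rational with $a^\top x=1$ and $Mx\in\mathbb L^n$. One linear program and one convex quadratic program decide, exactly and in polynomial time, whether $x\in\overline{\operatorname{conv}}(C_1\cup C_2)$. If not, they yield a valid convex inequality with rational data that $x$ violates.*

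*Proof.* Put $t_i:=-u_i^\top A_ix$, and let $\Omega$ be the polyhedron of all $(u_1,u_2,w)$ with

$$u_1,u_2\ge0,\qquad A_1^\top u_1-A_2^\top u_2=M^\top w,\qquad t_1,t_2\ge0,\qquad t_1+t_2=1.$$

Let $\gamma:=(w^\top v)^2+q\mathcal N(w)$, which is nonnegative and convex in $w$ by Lemma 2. By (4) and Proposition 1, $x$ lies outside the hull if and only if some point of $\Omega$ has $t_1,t_2>0$ and $\gamma<1$. Such a point defines the required inequality through (4).

Maximize $\min\{t_1,t_2\}$ over $\Omega$, and minimize $\gamma$ over $\Omega$. Rational optimal solutions can be computed in polynomial time [11]. If $\Omega$ is empty, the first optimum is zero, or the second is at least one, then $x$ is in the hull. Otherwise let $\gamma_0$ and $\gamma_1<1$ be the values of $\gamma$ at the two solutions. Their convex combination with weight $(1-\gamma_1)/(2+2\gamma_0)$ on the first has $t_1,t_2>0$ and $\gamma<1$. $\square$

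### 4.2 Two Examples

#### 4.2.1 A Disjunction on a Hyperboloid

The disjunction $-2x_1-x_2\ge0\vee\sqrt2x_1-x_3\ge0$ on $\{x\in\mathbb L^3:x_1=2\}$ is used in [16] to show that (1) can be insufficient. The valid inequality $x_2\le2$ is missed there.

Append the inequality $x_1\ge0$ to both terms. Let $I$ consist of the two inequalities of the first term and the original inequality of the second. The rows of $B_I$ are $(-2,-1,0)$, $(1,0,0)$ and $(-\sqrt2,0,1)$, and $\eta_I=-B_I(x_1;x_2;\sqrt2x_1)$. With $\ell:=\sqrt{x_1^2+x_2^2}$, formula (8) gives

$$\varphi_I^2=\ell-\sqrt2x_1,\qquad\lambda_I^2=\Big(\frac{x_2}{\ell};\ \sqrt2+\frac{2x_2-x_1}{\ell};\ 1\Big).$$

Thus $I$ is 2-admissible exactly when $x_2\ge0$. At $x_1=2$, its contribution to (16) is the missing inequality $x_2\le2$.

#### 4.2.2 A Disjunction between Two Orthants on a Ball

Consider $y\le0\vee z\le0$ on the ball $\{(y;z)\in\mathbb R^k\times\mathbb R^k:\|y\|^2+\|z\|^2\le1\}$. Here $\Gamma$ is the identity, $\eta=(y;0)$, $\xi=(0;z)$, and $q=1-\|y\|^2-\|z\|^2$. There are no inequalities (6) and no conic index sets. The premise of (15) can hold only if $I$ meets both blocks. In that case

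$$\mu=q^{|I|-2}\big((q+2\|z_I\|^2)y_I;\ (q+2\|y_I\|^2)z_I\big),$$

and the determinant is $q^{|I|-2}(q^2-4\|y_I\|^2\|z_I\|^2)$. If $q>0$, the strongest implication comes from the set of all positive coordinates. If $q=0$, the sets with $|I|=2$ forbid positive coordinates in both blocks. Writing $y_+$ and $z_+$ for the positive parts, we obtain

$$\overline{\operatorname{conv}}(C_1\cup C_2)=\big\{(y;z):\ \|y\|^2+\|z\|^2+2\|y_+\|\,\|z_+\|\le1\big\}.$$

One could instead apply (1) to each of the $k^2$ disjunctions $y_i\le0\vee z_j\le0$. On the ray $y=z=t\mathbf1/\sqrt k$, $t\ge0$, these cuts together give $t\le\sqrt{k/(2k+2)}$. As $k$ grows, this tends to the bound $1/\sqrt2$ of the ball itself. The hull gives $t\le1/2$ for every $k$.

This example also shows that Corollary 1 is tight. Let $k\ge2$, and take any description of the hull by finitely many nonzero polynomials. Every boundary point is a zero of one of them. So one of them vanishes on a relatively open piece of the surface $\|y\|+\|z\|=1$ in the positive orthant. By analyticity, it vanishes at $(tu;(1-t)u')$ for all unit vectors $u,u'$ and all real $t$. If $\|y\|$ and $\|z\|$ are distinct and nonzero, the line spanned by $(y;z)$ contains four such points, at the parameters $\pm1/(\|y\|\pm\|z\|)$. A polynomial of degree at most three would vanish on all these lines and would therefore be zero.

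## 5 Three Terms or Two Cones

Let $d\ge2$ and $D:=\operatorname{Diag}(1,\frac12,\ldots,\frac1d)$. Let $E:=\{y\in\mathbb R^d:\|Dy\|\le1\}$, let $\mathbb B$ be the unit ball of $\mathbb R^d$, and define

$$Z_d:=\{(y;r):\ 0\le r\le1,\ y\in(1-r)E+r\mathbb B\}.$$

The boundary of $Z_d$ is governed by $\rho(y):=\operatorname{dist}(y,E)$. We call a function *expressible by radicals* if it lies in a field obtained from $\mathbb C(y):=\mathbb C(y_1,\ldots,y_d)$ by successively adjoining roots of elements.

The number $2d$ in the next lemma is the known Euclidean distance degree of a general quadric [9]. Galois theory was used to rule out closed forms in geometric optimization by Bajaj [2]. We include a proof for our particular ellipsoid. It uses three standard facts on finite permutation groups [8]: a 2-transitive group is primitive, a nontrivial normal subgroup of a primitive group is transitive, and a solvable primitive group has prime-power degree.

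**Lemma 4.** *On every nonempty connected open subset of $\mathbb R^d\setminus E$, the function $\rho^2$ is algebraic of degree $2d$ over $\mathbb C(y)$. If $d=3$, then $\rho$ is not expressible by radicals there.*

*Proof.* Put $\alpha_j:=j^2$ and $X_j:=\alpha_jy_j^2$. The point of $E$ nearest to $y$ has coordinates $\alpha_jy_j/(\alpha_j+\tau)$, where $\tau$ is the positive solution of

$$\sum_{j=1}^d\frac{X_j}{(\alpha_j+\tau)^2}=1.\tag{17}$$

Hence $\rho^2\in\mathbb C(y,\tau)$. Conversely, $\partial\rho^2/\partial y_1=2\tau y_1/(\alpha_1+\tau)$, and this derivative lies in $\mathbb C(y,\rho^2)$ because $\rho^2$ is algebraic. Thus $\mathbb C(y,\rho^2)=\mathbb C(y,\tau)$.

Clearing denominators in (17) gives a monic polynomial $F$ of degree $2d$ in $\tau$ over $\mathbb C(X)$, with $F(-\alpha_j)\ne0$ for all $j$. It has degree one in $X_1$, and the coefficient of $X_1$ is $-\prod_{j\ge2}(\alpha_j+\tau)^2$. No factor of this coefficient divides $F$, so $F$ is irreducible over $\mathbb C(X)$ by Gauss's lemma. For any root $\tau$, equation (17) expresses $X_1$ rationally in $\tau,X_2,\ldots,X_d$. These $d$ elements are therefore algebraically independent.

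We show that the Galois group $\mathcal G$ of $F$ over $\mathbb C(X)$ is 2-transitive. For distinct roots $\tau,\tau'$, view the two equations (17) as a linear system in $X_1,X_2$. Suppose its determinant vanishes, that is,

$$\Big(\frac{\alpha_1+\tau}{\alpha_2+\tau}\Big)^2=\Big(\frac{\alpha_1+\tau'}{\alpha_2+\tau'}\Big)^2.$$

Then $\tau'\in\mathbb C(\tau)$. Multiply the two equations by $(\alpha_1+\tau)^2$ and $(\alpha_1+\tau')^2$, respectively, and subtract. This expresses $(\alpha_1+\tau)^2-(\alpha_1+\tau')^2$ as a linear combination of $X_3,\ldots,X_d$ over $\mathbb C(\tau)$. By algebraic independence, it is zero. Then also $(\alpha_2+\tau)^2=(\alpha_2+\tau')^2$, and subtracting the two equalities gives $\tau=\tau'$, a contradiction.

Cramer's rule therefore expresses $X_1$ and $X_2$ as fixed rational functions of $\tau,\tau',X_3,\ldots,X_d$. These $d$ elements must be algebraically independent. So any ordered pair of distinct roots can be mapped to any other by an isomorphism that fixes $\mathbb C(X)$. Thus $\mathcal G$ is 2-transitive, and in particular primitive and nonabelian.

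The extension $\mathbb C(y)/\mathbb C(X)$ is abelian. Hence the Galois group $\mathcal G'$ of $F$ over $\mathbb C(y)$ is a normal subgroup of $\mathcal G$ with abelian quotient. It is nontrivial and therefore transitive, so $\tau$ has degree $2d$ over $\mathbb C(y)$. If $d=3$, then $\mathcal G$ is primitive of degree six and is not solvable. Neither is $\mathcal G'$. So $\tau$, and hence $\rho$, is not expressible by radicals. $\square$

**Theorem 2.** *Let $d\ge2$.*

*a) $Z_d$ is the convex hull of a split disjunction on a compact set defined by two second-order cone constraints and two linear inequalities.*

*b) $Z_d$ is affinely isomorphic to an affine slice of the convex hull of a three-term disjunction on the unit ball of $\mathbb R^{2d+2}$. The three terms are affine subspaces.*

*c) Neither of these hulls has degree less than $2d$. For $d=3$, the point at which the segment from $(0;1)$ to $(y;0)$ leaves $Z_3$ is not expressible by radicals in $y$ on any nonempty open subset of $\mathbb R^3\setminus E$.*

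*Proof.* a) Apply $r\le0\vee r\ge1$ to the set

$$\{(y;r):\ \|Dy\|\le1,\ \|y\|\le r+d(1-r),\ 0\le r\le1\}.$$

Since $\mathbb B\subseteq E\subseteq d\mathbb B$, the two terms are $E\times\{0\}$ and $\mathbb B\times\{1\}$. Their convex hull is $Z_d$.

b) Use coordinates $(y;\sigma;r;u)\in\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^d$. Let $\sigma_0:=1/\sqrt{d^2+1}$ and $r_0:=1/\sqrt2$, and take the terms

$$\begin{aligned}
P_1&:=\{\sigma=\sigma_0,\ r=0,\ u_j=\sqrt{d^2/j^2-1}\;y_j\ \ \forall j\},\\
P_2&:=\{\sigma=0,\ r=r_0,\ u=0\},\\
P_3&:=\{y=0,\ \sigma=r=0\}.
\end{aligned}$$

On these subspaces the ball constraint becomes $y\in\sigma_0E$, $y\in r_0\mathbb B$ and $\|u\|\le1$, respectively. Hence every point of the hull satisfies $\sigma,r\ge0$ and $y\in\sigma E+r\mathbb B$.

Conversely, suppose these conditions hold and $\sigma+r=\sigma_0/2$. Points of the first two terms, with weights $\sigma/\sigma_0$ and $r/r_0$, produce the coordinates $(y;\sigma;r)$. These weights sum to at most $\frac12$, so the resulting $u$-part has norm at most $\frac12$. A point of the third term, with the remaining weight, cancels it. Thus the slice of the hull with $u=0$ and $\sigma+r=\sigma_0/2$ is

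$$\big\{\tfrac{\sigma_0}2(y;1-r;r;0):\ (y;r)\in Z_d\big\}.$$

c) For $y\notin E$ and $0\le r\le1$, the point $((1-r)y;r)$ lies in $Z_d$ if and only if $r\ge\rho(y)/(1+\rho(y))$. The statement on radicals now follows from Lemma 4.

Suppose that $Z_d$ has degree at most $k$. Each boundary point $(y;\rho(y))/(1+\rho(y))$ is a zero of one of the finitely many nonzero polynomials in the description. So one of them, say $\pi$, vanishes at this point for all $y$ in some open ball. Then

$$(1+\rho)^k\,\pi\Big(\frac y{1+\rho};\ \frac\rho{1+\rho}\Big)$$

is a nonzero polynomial in $(y,\rho)$, of degree at most $k$, that vanishes at $\rho=\rho(y)$. Lemma 4 gives $k\ge2d$. The bound carries over to the hull in b), because degree does not increase under slicing. $\square$
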